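# Uniform Updating Is Age-Optimal at a Given Rate on Every Reversible Markov Erasure Channel without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that receives no feedback cannot learn its channel, so it needs an update schedule that suits many channels at once. We consider instantaneous updates whose erasure probability depends on a hidden, stationary, reversible Markov process. On every such channel, equally spaced updates minimize the average Age of Information under a rate constraint, and the minimum has a closed form. The same schedule minimizes all mixtures of exponential age penalties, including the estimation error of stable and unstable scalar Gauss–Markov sources. For an energy harvesting sensor with any battery and any energy process independent of the channel, the relative excess age of a policy is at most 1.1 times its relative excess on the lossless channel. For Poisson energy and channels that satisfy a mixing condition, we find the exact $1/B^2$ term of the minimum age with battery size $B$. One policy attains it on all these channels.

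## I. Introduction

The *Age of Information* at a monitor is the time since the newest update it holds was generated [1], [2]. For a sensor that runs on harvested energy, the environment limits the number of updates, and the design question is when to send them.

Bacinoglu and Uysal-Biyikoglu [3] posed this question for a finite battery and an erasure channel with no feedback. Their sensor computes the expected age at the monitor and compares it with a threshold. They solved the lossless unit-battery case and bounded the lossy case by comparison with the lossless one.

For the lossless channel with Poisson energy, optimal finite-battery policies were later characterized in [5], [6], and a policy with excess age $O((\log B)^2/B^2)$ was given in [4]. The closest result to ours is due to Feng and Yang [7]. For independent erasures with success probability $p$, an infinite battery and energy rate $\mu$, they showed that best-effort uniform updating is optimal in a broad class of online policies, with average age $(2-p)/(2p\mu)$. Independent erasures with a unit battery were studied in [8]. A Gilbert–Elliott channel was treated in [9], where the sender receives information about the channel.

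Fading makes erasures dependent, and a sensor without feedback can neither detect this nor measure $p$. With dependent erasures, moving an update also changes the probability of every run of losses that contains it. The usual convexity argument for regular spacing, which holds these probabilities fixed, then fails. Regular spacing is known to be optimal for multimodular costs [10] and for estimating a mean under a convex correlation function [11]. The age, however, involves channel correlations of all orders.

In this paper, the channel of [3] is replaced by an arbitrary hidden reversible Markov channel. The contributions are as follows.

- Uniform updating minimizes the average age among all schedules of at most the same rate, and the minimum is explicit (Theorem 1).
- It also minimizes every mixture of exponential penalties (Theorem 2).
- The relative excess age of any policy is at most 1.1 times its lossless value (Theorem 3). Guarantees proved for the lossless channel thus carry over to all these channels.
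- Under Poisson energy and a mixing condition, a policy that ignores the channel is optimal up to $o(B^{-2})$ (Theorem 4).

Examples show that reversibility cannot be dropped and that Theorem 2 does not extend to all increasing penalties. We do not identify the exactly optimal policy for a fixed finite battery.

The proofs follow the expected age of [3], now conditioned on the hidden state. Several classical ideas are used. Lemma 2 is in the spirit of Kingman's convexity theorem [12], and the logarithmic potential used with it is of Friedland–Karlin type [13]. Lemma 3 was suggested by chessboard estimates [14]. An inverse-square buffer tradeoff appears in [15], and the drift in Definition 3 is that of Brownian motion conditioned to stay in an interval [16].

## II. System Description

A transmitter sends updates at instants $0<t_1\le t_2\le\cdots$, of which $N_U(T)<\infty$ lie in $(0,T]$. Each update is generated when it is sent, and is either delivered at once or erased. The age at the destination is $\Delta(t)$, with $\Delta(0)=0$.

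**Definition 1.** A *reversible channel* consists of a stationary, reversible, continuous-time Markov process $S(t)$ with law $\rho$, and a measurable function $q$ with values in $[0,1]$. Given the path of $S$, updates are erased independently, with probability $q(S(t))$ at time $t$. The transition semigroup $P_t$ is assumed strongly continuous on $L^2(\rho)$.

Inner products and norms are those of $L^2(\rho)$, and functions also act as multiplication operators. By reversibility, $P_t=e^{-tH}$ with $H\ge0$ self-adjoint and $H1=0$.

The definition covers continuous-time Gilbert–Elliott and birth–death channels. It also covers Rayleigh, Rician and log-normal fading driven by real Ornstein–Uhlenbeck processes, with any error curve. It excludes oscillating correlations such as those of the Jakes model.

**Definition 2.** A *policy* is a random schedule independent of the channel path and the erasure draws. It is *$\mu$-feasible* if $\limsup_{T\to\infty}\mathbb E N_U(T)/T\le\mu$. Its average age is
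$$\bar\Delta=\limsup_{T\to\infty}\frac{\mathbb E J(T)}{T},\qquad J(T)=\int_0^T\mathbb E[\Delta(t)\mid\text{schedule}]\,dt. \tag{1}$$

An energy harvesting transmitter spends one unit per update from an initially empty battery of size $B\le\infty$. Energy that finds the battery full is lost. If the energy arrivals are independent of the channel and have mean rate $\mu$, every schedule available to the transmitter is $\mu$-feasible.

Fix a schedule and call the function $s\mapsto\mathbb E[\Delta(t)\mid S(t)=s]$ the *age profile*. Put $t_0=0$ and $X_k=t_{k+1}-t_k$. Let $b_k$ and $a_k$ be the profiles just before and just after update $k$, with $a_0=0$. Let $c_k$ be the expected cumulative age over the cycle $[t_k,t_{k+1}]$.

For bounded $g$, the Markov property and reversibility give
$$\mathbb E[\Delta(t_k)g(S(t_k+x))]=\langle a_k,P_xg\rangle=\langle P_xa_k,g\rangle.$$
Hence
$$b_{k+1}=P_{X_k}a_k+X_k,\qquad a_{k+1}=qb_{k+1},\qquad c_k=X_k\langle1,a_k\rangle+\tfrac12X_k^2. \tag{2}$$
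On a horizon $T$ we close the last cycle with a fictitious update at $T$. Then $J(T)$ is the sum of $N_U(T)+1$ cycle costs.

## III. Minimizing Average Age

In all proofs, time is scaled so that $\mu=1$.

Let $d=\sqrt q$ and $R_x=dP_xd$, so that $0\le R_x\le I$. Under uniform updating with period $x>0$, (2) gives $a_k=xd\sum_{n<k}R_x^nd$. The cycle costs therefore increase to
$$C(x)=x^2\Big(\tfrac12+\sum_{n\ge0}\langle d,R_x^nd\rangle\Big)\in(0,\infty], \tag{3}$$
and the average age is $C(x)/x$. Set $C(0)=0$, and define
$$K=\frac{1-q}{1+q},\qquad M_x=K+\tanh\frac{xH}{2},\qquad G(x,v)=x\langle1,v\rangle-\tfrac12\langle v,M_xv\rangle. \tag{4}$$

**Lemma 1.** *For every cycle of every schedule and every $v\in L^2(\rho)$,*
$$c_k\ge G(X_k,v)+\tfrac12\|a_{k+1}-v\|^2-\tfrac12\|a_k-v\|^2. \tag{5}$$

*Proof.* Let $A$ be self-adjoint with $0\le A\le I$. Put $\hat A=(I-A)(I+A)^{-1}\ge0$ and $w=(I+A)a-v$. Expanding both sides gives
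$$\|a-v\|^2-\|Aa-v\|^2+\langle v,\hat Av\rangle=\langle w,\hat Aw\rangle\ge0.$$
Apply this to $A=P_{X_k}$ and $a=a_k$, for which $\hat A=\tanh(X_kH/2)$. Apply it also to $A=q$ and $a=b_{k+1}$, for which $\hat A=K$. By (2),
$$\tfrac12\|b_{k+1}-v\|^2=\tfrac12\|P_{X_k}a_k-v\|^2+c_k-X_k\langle1,v\rangle.$$
Combining the three relations gives (5). ∎

For $M\ge0$, we read $\langle1,M^{-1}1\rangle$ as $\sup_v\{2\langle1,v\rangle-\langle v,Mv\rangle\}$. This is the usual value when $M$ is invertible.

**Theorem 1.** *On every reversible channel, uniform updating with period $1/\mu$ minimizes $\bar\Delta$ over all $\mu$-feasible policies. The minimum, which may be infinite, is*
$$\Delta_U=\mu C(1/\mu)=\frac1{2\mu}\Big\langle1,\Big(\frac{1-q}{1+q}+\tanh\frac{H}{2\mu}\Big)^{-1}1\Big\rangle. \tag{6}$$

*Proof.* Fix $v$. By the spectral theorem, $x\mapsto\langle v,M_xv\rangle$ is nonnegative, nondecreasing and concave on $[0,\infty)$. It lies below its tangent $\alpha+\beta x$ at $x=1$, where $\alpha\ge\langle v,Kv\rangle\ge0$ and $\beta\ge0$. Summing (5),
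$$J(T)\ge T\langle1,v\rangle-\tfrac12\big(\alpha(N_U(T)+1)+\beta T\big)-\tfrac12\|v\|^2.$$
Hence every feasible policy has $\bar\Delta\ge\sup_vG(1,v)$. Uniform updating is feasible, so it remains to show that $\sup_vG(1,v)\ge C(1)$.

Suppose first that $\sup q<1$. Then $b=P_1a+1$, $a=qb$ has a unique solution, which is the limit of the uniform profiles. For $v=a+b$ we have both $v=(1+q)b$ and $v=(I+P_1)a+1$. Thus
$$Kv=b-a,\qquad \tanh(H/2)v=(I-P_1)a=a-b+1.$$
So $M_1v=1$, and $G(1,v)=\frac12\langle1,v\rangle=\langle1,a\rangle+\frac12=C(1)$.

In general, replace $q$ by $(1-\epsilon)q$. This increases $K$ and so decreases $G$. The corresponding values of (3) increase to $C(1)$ as $\epsilon\downarrow0$. ∎

In particular, $C(x)=\sup_vG(x,v)$ for every $x>0$.

**Corollary 1.** *Suppose the state is redrawn from $\rho$ at rate $\gamma$, as in any Gilbert–Elliott channel. With $\tau=\tanh(\gamma/2\mu)$,*
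$$\Delta_U=\frac1{2\mu}\,\frac{\mathbb E_\rho[1/(K+\tau)]}{\mathbb E_\rho[K/(K+\tau)]}.$$

*Proof.* The equation $M_{1/\mu}v=1$ reads $(K+\tau)v=1+\tau\langle1,v\rangle$. Solve for $\langle1,v\rangle$. ∎

For constant $q=1-p$, this is the value found in [7].

**Remark 1.** Reversibility cannot be dropped. Let $S$ be a stationary Brownian motion on $\mathbb R/\mathbb Z$ with drift 1 and variance rate $\epsilon$, and let $q$ be the indicator of a half circle. Period $x$ gives average age $x(\frac12+\sum_{n\ge1}e_n)$, where $e_n$ is the probability of $n$ consecutive erasures.

For $x=1$, each $e_n\to\frac12$ as $\epsilon\to0$, so the age diverges. For $x=3/2$, the state that follows an erasure is a wrapped Gaussian centered in the good half. Then $e_n\le2^{-n}$, and the age is at most $9/4$.

### A. Nonlinear Age Penalties

Let $f_\theta(x)=(e^{\theta x}-1)/\theta$, with $f_0(x)=x$. We consider the penalties
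$$f(x)=\int_{\mathbb R}f_\theta(x)\,\Lambda(d\theta), \tag{7}$$
where $\Lambda$ is a positive $\sigma$-finite measure. Examples are $\log(1+x)$, $x^\alpha$ for $0<\alpha\le1$, and $e^x-1$. The penalty $x^2$ is not of this form. The average penalty is defined as in (1), with $f(\Delta)$ in place of $\Delta$.

For $\theta>0$ the profile no longer evolves by a contraction, so a different argument is needed. Fix $\theta$, and put $Q_x=e^{\theta x}P_x$, $s_x=f_\theta(x)$ and $r_x=\int_0^xf_\theta$. Define
$$W(x,u)=\langle u,Q_xu\rangle+2s_x\langle1,u\rangle+r_x.$$

**Lemma 2.** *For bounded $u\ge0$ and bounded $\psi$, the map $(x,\epsilon)\mapsto W(x,ue^{\epsilon\psi})$ is jointly convex on $(0,\infty)\times\mathbb R$.*

*Proof.* The map is smooth, since $Q_x$ is smooth in operator norm for $x>0$. As $u$ and $\psi$ are arbitrary, it suffices to differentiate $W(x+t\xi,ue^{t\psi})$ twice at $t=0$. With $z=(\theta-H)Q_{x/2}u+e^{\theta x/2}$, the second derivative is
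$$2\langle u\psi^2,Q_xu+s_x\rangle+2\langle u\psi,Q_x(u\psi)\rangle+4\xi\langle Q_{x/2}(u\psi),z\rangle+\xi^2\|z\|^2.$$
Write $S_0=S(0)$ and $S_x=S(x)$. By reversibility, this expression equals
$$\|2Q_{x/2}(u\psi)+\xi z\|^2+e^{\theta x}\,\mathbb E\big[u(S_0)u(S_x)(\psi(S_0)-\psi(S_x))^2\big]+2s_x\langle1,u\psi^2\rangle.$$
All three terms are nonnegative. ∎

**Theorem 2.** *On every reversible channel and for every penalty (7), uniform updating with period $1/\mu$ minimizes the average penalty over all $\mu$-feasible policies. If its average penalty is infinite, so is that of every $\mu$-feasible policy.*

*Proof.* Take $f=f_\theta$ first, and let $a_k,b_k,c_k,J$ refer to $f(\Delta)$. Since $f(\Delta+x)=e^{\theta x}f(\Delta)+s_x$, (2) becomes
$$b_{k+1}=Q_{X_k}a_k+s_{X_k},\qquad a_{k+1}=qb_{k+1},\qquad c_k=s_{X_k}\langle1,a_k\rangle+r_{X_k}.$$

*(i) A reference profile.* Under uniform updating, each $a_j$ is bounded and the sequence increases. Fix $j\ge1$, call the $j$th profile $u$, and put
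$$\bar b=Q_1u+s_1,\qquad w=u\bar b,\qquad \bar c=s_1\langle1,u\rangle+r_1.$$
Then $s_1q\le u\le q\bar b$ and $W(1,u)=\langle1,w\rangle+\bar c$. As $j\to\infty$, $\bar c$ increases to the average penalty of uniform updating.

Let $\lambda=\partial_xW(1,u)$. By Lemma 2, for $x>0$ and bounded $\psi$,
$$W(x,ue^\psi)\ge\langle1,w\rangle+\bar c+\lambda(x-1)+2\langle w,\psi\rangle. \tag{8}$$
Taking $\psi=0$ and $x\downarrow0$ gives $\lambda-\bar c\ge\langle u,\bar b-u\rangle\ge0$.

*(ii) One cycle.* Consider any schedule without simultaneous updates, and let $k\ge1$. Both $b_k$ and $b_{k+1}$ are bounded above and away from zero. Put $y=w/b_{k+1}$. The arithmetic–geometric mean inequality and reversibility give
$$\langle\sqrt{a_ky},Q_{X_k}\sqrt{a_ky}\rangle\le\langle y,Q_{X_k}a_k\rangle.$$
Therefore
$$W(X_k,\sqrt{a_ky})\le\langle y,Q_{X_k}a_k\rangle+s_{X_k}\langle1,a_k+y\rangle+r_{X_k}=\langle1,w\rangle+c_k.$$
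Moreover, $\sqrt{a_ky}=ue^\psi$ with $2\psi=\log(q\bar b/u)+\log(b_k/b_{k+1})$. The first logarithm, taken as zero where $q=0$, is bounded and nonnegative. So (8) yields
$$c_k\ge\lambda X_k-(\lambda-\bar c)+\langle w,\log b_k-\log b_{k+1}\rangle. \tag{9}$$

*(iii) Summation.* Fix $\delta,\epsilon>0$ and suppose $t_1>\delta$. Insert an update at $\delta$, which can only lower $J$, and sum (9) over the cycles in $[\delta,T]$. The first profile is the constant $s_\delta$.

The last profile $b$ satisfies $\langle1,b\rangle\le e^\theta J(T)+s_1$, because $\Delta(T-)\le\Delta(t)+1$ on $[T-1,T)$. Also, $w$ is bounded and $\log b\le\eta b-\log\eta$ for every $\eta>0$. Choosing $\eta$ small, we obtain
$$(1+\epsilon)J(T)\ge\lambda T-(\lambda-\bar c)N_U(T)-\text{const},$$
with a constant independent of $T$ and of the schedule. As $J(T)$ is continuous in the update instants, this also holds with simultaneous updates.

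On the event $t_1\le\delta$, use $J\ge0$. Since $\lambda\ge\bar c$, feasibility gives
$$(1+\epsilon)\liminf_{T\to\infty}\mathbb EJ(T)/T\ge\lambda\Pr(t_1>\delta)-(\lambda-\bar c).$$
Let $\delta,\epsilon\downarrow0$ and then $j\to\infty$. This proves the lower bound for $f_\theta$, even with $\liminf$. Tonelli's theorem, Fatou's lemma and monotone convergence extend it to (7). ∎

Consider a scalar Gauss–Markov source with drift coefficient $\alpha$ and unit noise intensity, independent of the schedule and the channel. Its minimum mean-square estimation error at age $\Delta$ is $f_{2\alpha}(\Delta)$.

**Corollary 2.** *Let $\alpha>0$, and let the reversible channel have finitely many states. Some $\mu$-feasible policy keeps the average estimation error finite if and only if $e^{2\alpha/\mu}\|R_{1/\mu}\|<1$.*

*Proof.* By Theorem 2 it suffices to consider uniform updating, whose limiting cycle cost is $r_1+s_1^2\sum_{n\ge0}e^{2\alpha n}\langle d,R_1^nd\rangle$. If $R_1\ne0$, it has a nonnegative top eigenvector supported on $\{d>0\}$. This vector is not orthogonal to $d$, so the series converges exactly under the stated condition. ∎

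A condition of this form is known for periodic transmission [17]. Corollary 2 shows that no irregular schedule can relax it.

**Remark 2.** Theorem 2 fails for the penalty $\mathbb 1\{\Delta>3\}$ with $\mu=1$. Take a birth–death chain on $\{1,2,3,4\}$ with $\rho\propto(1,\epsilon^2,1,1)$. State 2 jumps to each neighbor at rate $1/\epsilon$, the reverse rates are $\epsilon$, and states 3 and 4 exchange at rate $\frac12$.

Let $q\propto g=(n,2\epsilon^{-2},0,3)$. In the backward equation, the initial transient of coordinate 2 adds 1 to each neighboring coordinate in the limit $\epsilon\to0$. So for $x>0$,
$$P_xg\to\big(n+1,\ \tfrac12(n+3-e^{-x}),\ 2-e^{-x},\ 2+e^{-x}\big).$$
Three updates with gaps $x,y$ are all erased with probability $\langle P_xq,qP_yq\rangle$. After normalization, this tends to
$$\text{const}-\tfrac{n-9}2(e^{-x}+e^{-y})+\tfrac72e^{-x-y}.$$
Now repeat positive gaps $x_1,x_2,x_3$ that sum to 3. In the limit, the average penalty is proportional to $\text{const}-\frac{n-9}2\sum_i(3-x_i)e^{-x_i}$ plus a term bounded in $n$. Since $(3-x)e^{-x}$ is strictly convex on $[0,3]$, any fixed unequal gaps beat equal ones for large $n$ and small $\epsilon$.

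### B. Comparison with the Lossless Channel

A finite battery forces irregular gaps. The next lemma bounds their cost by charging each gap as if it were repeated forever.

**Lemma 3.** *For every schedule and horizon, $J(T)\le\sum_kC(X_k)$.*

*Proof.* Put $z_k=db_k$ and $z_0=0$. With $x=X_k$ and $R=R_x$, (2) gives $z_{k+1}=Rz_k+xd$ and $c_k=x\langle d,z_k\rangle+x^2/2$. Hence
$$c_k+\tfrac12\|z_{k+1}\|^2-\tfrac12\|z_k\|^2=\tfrac{x^2}2(1+\|d\|^2)+x\langle(I+R)d,z_k\rangle-\tfrac12\langle z_k,(I-R^2)z_k\rangle.$$
For $x=0$ the right side is at most 0. For $x>0$, completing the square bounds its last two terms by $\frac{x^2}2\langle d,(I+R)(I-R)^{-1}d\rangle$, read as a spectral integral. The right side is then at most $C(x)$ by (3). Sum over $k$. ∎

**Theorem 3.** *Let a $\mu$-feasible policy have average age $\bar\Delta_0$ on the lossless channel. On every reversible channel with $\Delta_U<\infty$, the same policy satisfies*
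$$0\le\frac{\bar\Delta}{\Delta_U}-1\le1.1\,\big(2\mu\bar\Delta_0-1\big). \tag{10}$$

*Proof.* We first show that, for some $\sigma\in[1,2]$ and all $x\ge0$,
$$C(x)\le C(1)\big[1+\sigma(x-1)+1.1(x-1)^2\big]. \tag{11}$$
We may assume $\sup q<1$. The general case follows by using $(1-\epsilon)q$ and a convergent subsequence of the values of $\sigma$.

Let $v=M_1^{-1}1$. Substitute $1=Kv+\tanh(H/2)v$ into $G(x,\cdot)$ and maximize its two parts separately. This gives
$$C(x)\le\tfrac12x^2\langle v,Kv\rangle+\tfrac12\big\langle v,\tanh(H/2)\,\phi_{H/2}(x)\,v\big\rangle,\qquad \phi_h(x)=\frac{x^2\tanh h}{\tanh(xh)},$$
with equality at $x=1$. Thus $C(x)/C(1)$ is at most a fixed probability mixture of $x^2$ and the functions $\phi_h$, $h>0$.

We have $\phi_h(1)=1$ and $\phi_h'(1)=2-2h/\sinh2h\in[1,2]$. Also $\phi_h''(x)=\tanh(h)F''(xh)$, where $F(z)=z^2\coth z$. So (11) follows once $F''\le2.2$.

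(i) For $z\le1$, use $F(z)=z+2\sum_{n\ge1}z^3/(z^2+n^2\pi^2)$. The $n$th fraction has second derivative at most $6z/(n\pi)^2$. Hence $F''(z)\le2z\le2$.

(ii) For $z\ge1$, use $F''(z)=2+2\sum_{n\ge1}\zeta(2nz)$, where $\zeta(y)=(y^2-4y+2)e^{-y}$. The function $\zeta$ is negative on $[2,3]$ and decreasing on $[6,\infty)$. Its maximum on $[2,\infty)$ is $\zeta(3+\sqrt3)<0.049$. Whether $2z\le3$ or $2z>3$, the sum is at most $0.049+\sum_{n\ge3}\zeta(2n)<0.099$.

This proves (11). On the lossless channel the cumulative age is $J_0(T)=\frac12\sum_kX_k^2$. Lemma 3 and (11) give
$$J(T)\le C(1)\Big[T+1.1\big(2J_0(T)-T\big)-(2.1-\sigma)\big(T-N_U(T)-1\big)\Big].$$
Take expectations, divide by $T$ and use feasibility. The lower bound in (10) is Theorem 1. ∎

For Poisson energy and $B=\infty$, [3, Theorem 3] gives a policy with $\bar\Delta_0=\frac12(1/\mu+\epsilon)$ for every $\epsilon>0$. So the infimum of the average age with an infinite battery is $\Delta_U$ on every reversible channel. For $B=4$, the numerical value $\bar\Delta_0\approx0.604/\mu$ reported in [5] places that policy within about 23% of $\Delta_U$ on all of them.

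### C. Poisson Arrivals

Let energy arrive in units as a Poisson process of rate $\mu$, independent of the channel. Let $\bar\Delta_B^*$ be the infimum of $\bar\Delta$ over causal, possibly randomized policies with battery size $B$. These policies may use the law of the channel.

We assume the mixing condition
$$\|qP_{1/\mu}\|<1. \tag{12}$$
It holds if $\sup q<1$. It also holds if $H$ has a spectral gap above the constants and $\langle1,q\rangle<1$, since only nearly constant functions then keep nearly all their norm under $P_{1/\mu}$. This covers irreducible finite chains and the Gauss–Markov fading models of Section II, unless every update is erased.

**Definition 3.** For $B\ge3$ and $0\le m\le B-1$, put
$$\omega=\frac{\pi}{B-1+2\log B},\qquad \vartheta(m)=\omega(m+\log B),\qquad u(m)=\omega\cot\vartheta(m).$$
After an update that leaves $m$ units in the battery, the *cotangent policy* waits for time $(1+u(m))/\mu$. It then sends as soon as it has energy. It starts with $m=0$.

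**Theorem 4.** *Under Poisson energy, on every reversible channel satisfying (12), we have $C''(1/\mu)>0$ and*
$$\bar\Delta_B^*=\Delta_U+\frac{\pi^2C''(1/\mu)}{2\mu B^2}+o(B^{-2})\qquad(B\to\infty). \tag{13}$$
*The average age of the cotangent policy has the same expansion. The error terms may depend on the channel.*

*Proof.* *(i) Preliminaries.* Suppose unit vectors $g_n$ satisfy $\langle g_n,M_1g_n\rangle\to0$. Then $(1-q)g_n\to0$ and $(I-P_1)g_n\to0$, contradicting (12). So $M_x$ is invertible near $x=1$, and $C(x)$ and $v(x)=xM_x^{-1}1$ are smooth there.

Let $v=v(1)$, and let $\alpha+\beta x$ be the tangent from the proof of Theorem 1. Since $\langle1,Kv\rangle=1$, we have $\alpha>0$. Maximizing $G$ over multiples of $v$ gives
$$C(x)\ge\frac{(\alpha+\beta)^2x^2}{2(\alpha+\beta x)},$$
with equality at $x=1$. Hence
$$\kappa:=C'(1)-C(1)=\alpha/2>0,\qquad D:=C''(1)\ge\alpha^2/(\alpha+\beta)>0.$$

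*(ii) Upper bound.* Under the cotangent policy, $|u|\le1/\log B$. The levels left after updates form a finite irreducible chain. From level $m$, the next level $m'$ is the projection of $m+\delta$ onto $[0,B-1]$, where $\delta+1$ is Poisson with mean $1+u(m)$. Put $Z=|m+\delta-m'|$.

Fix $\epsilon\in(0,\frac14]$. Let $V=(\sin\vartheta)^{-\epsilon}/\epsilon$ on $[0,B-1]$, extended outside by its tangent lines. On the interval,
$$V'=-u(\sin\vartheta)^{-\epsilon},\qquad V''=\big(\omega^2+(1+\epsilon)u^2\big)(\sin\vartheta)^{-\epsilon},\qquad |(\log V'')'|\le\frac5{\log B}.$$
Also $V(m')=V(m+\delta)-\nu_BZ$, where $\nu_B=|V'(0)|\to\infty$.

We have $\mathbb E\delta=u$, and $\mathbb E[\delta^2e^{5|\delta|/\log B}]\le1+\epsilon$ for large $B$, uniformly in $m$. Taylor's formula gives
$$\mathbb E[V(m')-V(m)+\nu_BZ\mid m]\le\tfrac12(\sin\vartheta)^{-\epsilon}\big[(1+\epsilon)\omega^2-(1-3\epsilon)u^2\big].$$
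Where the bracket is positive, $\cot^2\vartheta\le5$ and so $(\sin\vartheta)^{-\epsilon}\le3^\epsilon$. Elsewhere use $(\sin\vartheta)^{-\epsilon}\ge1$. In steady state we obtain
$$(1-3\epsilon)\,\mathbb Eu^2+2\nu_B\,\mathbb EZ\le3^\epsilon(1+\epsilon)\omega^2.$$
As $\epsilon$ is arbitrary, $\mathbb Eu^2\le(\pi^2+o(1))/B^2$ and $\mathbb EZ=o(B^{-2})$. Stationarity also gives $|\mathbb Eu|\le\mathbb EZ$.

A gap $X$ equals $1+u$, except that with probability at most $\mathbb EZ$ it is lengthened by a unit-mean exponential time. So $\mathbb EX=1+o(B^{-2})$. Using (11) for the exceptional gaps and Taylor's formula for the others,
$$\mathbb EC(X)\le C(1)+\frac{\pi^2D}{2B^2}+o(B^{-2}).$$
By Lemma 3 and the renewal reward theorem, $\bar\Delta\le\mathbb EC(X)/\mathbb EX$. This is the upper bound.

*(iii) A variable energy price.* The function $G(\cdot,v(\xi))$ is convex and touches $C$ from below at $\xi$. Therefore $G(x,v(\xi))\ge C(\xi)+C'(\xi)(x-\xi)$.

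For small $y$, choose $\xi$ near 1 with $\xi C'(\xi)-C(\xi)=\kappa+y$, and write $v_y=v(\xi)$. Then $v_y$ is Lipschitz in $y$, and $dC'(\xi)/dy=1/\xi$. It follows that, for all $x\ge0$,
$$G(x,v_y)\ge C(1)x+(\kappa+y)(x-1)-x\Big(\frac{y^2}{2D}+O(|y|^3)\Big). \tag{14}$$

*(iv) Removing long gaps.* Take any causal policy with finite excess age $\mathcal E=\bar\Delta-C(1)$. Put $p=1-\langle1,q\rangle>0$, and fix $\ell\ge1$ with $p\ell^2>\kappa$. Add a free update, which uses no energy, whenever time $2\ell$ has passed without any update. Let $A(T)$ count the free updates.

To bound $A(T)$, imagine each of them sent a time $\ell$ earlier. It is then at distance at least $\ell$ from every other update and from $0$ and $T$, so it lowers $J(T)$ by at least $p\ell^2$. Applying (5) and (14) with $y=0$ to that schedule gives
$$J(T)-p\ell^2A(T)\ge C(1)T+\kappa\big(T-N_U(T)-A(T)\big)-O(1).$$
Hence
$$\limsup_{T\to\infty}\frac{\mathbb EA(T)}T\le\frac{\mathcal E}{p\ell^2-\kappa}. \tag{15}$$

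From now on we use the schedule with the unshifted free updates. It is causal, and its cost is at most the original cost. Its profiles have norm at most $(2\ell+1)/(1-\|qP_1\|)$. To see this, keep a subsequence of updates with gaps in $[1,2\ell+1]$. This only increases the profiles, and $\|qP_x\|\le\|qP_1\|$ for $x\ge1$.

*(v) Blocks.* Group the cycles into blocks of $L$. Block $j$ starts at a stopping time with battery level $E_j$. It lasts $\tau_j\le2\ell L$ and contains $A_j$ free updates. Write its number of energy arrivals as $\tau_j+Y_j$, and put $z_j=\tau_j-L$. Then
$$E_{j+1}\le E_j+z_j+Y_j+A_j. \tag{16}$$
Given the past at the start of the block, optional stopping gives $\mathbb EY_j=0$ and $\mathbb EY_j^2=\mathbb E\tau_j$. Also, $\mathbb E|Y_j|^3$ is bounded in terms of $\ell L$.

Fix $0<\chi<\pi$, and define on $[0,B]$
$$\eta(m)=-\frac{D\chi}B\tan\Big(\chi\Big(\frac mB-\frac12\Big)\Big),\qquad\text{so that}\qquad -\frac{\eta'}2-\frac{\eta^2}{2D}=\frac{D\chi^2}{2B^2}. \tag{17}$$
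Extend $\eta$ to $\mathbb R$ with $\eta=O(B^{-1})$, $|\eta'|\le k_1B^{-2}$ and $\eta''=O(B^{-3})$. The constant $k_1$ depends only on $\chi$ and the channel.

Fix $\epsilon\in(0,1)$ and put $\Gamma=k_1/\epsilon$. In block $j$, apply (5) with $v=v_{y_j}$, where
$$y_j=\eta(E_j)+\Gamma z_j/B^2.$$
This choice may depend on $z_j$, because (5) holds pathwise. Below, constants in $O(\cdot)$ may depend on $\chi,\epsilon,\ell,L$, but not on the policy.

By (14), the terms $G$ in block $j$ sum to at least
$$C(1)\tau_j+(\kappa+\eta(E_j))z_j+\frac{\Gamma z_j^2}{B^2}-\frac{\tau_j\,\eta(E_j)^2}{2D}-O(B^{-3}). \tag{18}$$
Let $\Psi(m)=\kappa m+\int_0^m\eta$. For large $B$ we have $0\le\Psi'\le2\kappa$. So (16) and Taylor's formula give
$$\begin{aligned}\Psi(E_{j+1})-\Psi(E_j)\le{}&2\kappa A_j+(\kappa+\eta(E_j))(z_j+Y_j)\\&+\tfrac12\eta'(E_j)(z_j+Y_j)^2+O(B^{-3})|z_j+Y_j|^3.\end{aligned}$$
Now use $\eta'(E_j)<0$, the inequality $(z+Y)^2\ge(1-\epsilon)Y^2-z^2/\epsilon$, and (17). The conditional mean of (18) is at least the conditional mean of
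$$\Big(C(1)+\frac{D\chi^2-\epsilon k_1}{2B^2}\Big)\tau_j+\Psi(E_{j+1})-\Psi(E_j)-2\kappa A_j+\frac{\Gamma z_j^2}{2B^2}-O(B^{-3}). \tag{19}$$

*(vi) Lower bound.* Sum over the blocks that start before $T$. Their expected number is at most $2T/L+1$, and they end by $T+2\ell L$.

The squared norms in (5) telescope within each block. Since the profiles are bounded, changing $v$ between blocks costs at most a constant times $|y_{j+1}-y_j|$. By (16) and $0\le E_j\le B$,
$$\sum_j|E_{j+1}-E_j|\le B+2\sum_j\big(|z_j|+|Y_j|+A_j\big).$$
The total loss from the squared norms is therefore at most
$$O(1)+k_2B^{-2}\sum_j\big(|z_j|+|Y_j|+A_j\big),$$
where $k_2$ does not depend on $L$ or $B$.

We have $\frac\Gamma2z_j^2-k_2|z_j|\ge-k_2^2/(2\Gamma)$, and the conditional mean of $|Y_j|$ is at most $\sqrt{2\ell L}$. Combine these bounds with (19) and (15), divide by $T$, and let $T\to\infty$. For large $B$,
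$$\Big(1+\frac{3\kappa}{p\ell^2-\kappa}\Big)B^2\mathcal E\ge\frac{D\chi^2-\epsilon k_1}2-\frac{k_3}{\sqrt L}-O(B^{-1}),$$
where $k_3$ does not depend on $L$, $B$ or the policy.

Take the infimum over policies. Then let $B\to\infty$, $L\to\infty$, $\ell\to\infty$, $\epsilon\downarrow0$ and $\chi\uparrow\pi$, in that order. This gives $\liminf_{B\to\infty}B^2(\bar\Delta_B^*-C(1))\ge\pi^2D/2$. ∎

**Remark 3.** The constant 1.1 in Theorem 3 cannot be replaced by 1. Take $\mu=1$ and an on–off channel that is on for a fraction $p\in(0,1)$ of the time and is redrawn at rate $\gamma\ge4$. By (3),
$$C(x)=x^2\Big[\tfrac12+\tfrac{1-p}p\sum_{n\ge0}e^{-n\gamma x}\Big],\qquad C''(1)-2C(1)=\tfrac{1-p}p\sum_{n\ge1}n\gamma(n\gamma-4)e^{-n\gamma}>0.$$
On the lossless channel, $C''(1)=2C(1)$. By Theorem 4, for large $B$ the cotangent policy has a strictly larger relative excess age on the on–off channel.
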